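# Racing Provably Dominates Softmax Selection: The Lattice-Event Conjecture for Top-$b$ Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A race selects $b$ of $K$ arms by discarding arms that fall a fixed lead $r$ behind and accepting arms that move $r$ ahead. Levin and Leu conjectured that, for Bernoulli arms, one explicit formula bounds from below the probability of every *lattice event*, meaning every success criterion that is preserved when a selected arm is replaced by a better one. We prove this conjecture for all $K$, $b$ and $r$. Equivalently, the output of the race can be coupled with an exact softmax sample over $b$-subsets so that it is at least as good in every position. The theorem extends to one-parameter exponential families, to multinomial-logit and Bradley–Terry feedback, and to races started from a prior, and it is sharp over this class. It yields an $\epsilon$-good selection guarantee for every $\epsilon$, with no gap assumption, and expected simple regret at most $r^{-1}\ln\binom Kb$. The main step is a new correlation inequality for weighted random subsets.

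## 1 Introduction

Choosing a few good candidates from noisy evaluations is a basic task in model selection, online experimentation and preference learning. Racing algorithms reduce its cost by evaluating only the candidates whose fate is undecided [Maron and Moore, 1994; Even-Dar et al., 2006].

The Levin–Robbins–Leu (LRL) procedures are among the simplest races [Levin and Robbins, 1981; Leu and Levin, 2008a,b]. They keep a cumulative score for each arm and settle an arm once it is separated from the selection boundary by a constant lead $r$. The lead does not grow with time, and no confidence intervals are used.

This simplicity makes them hard to analyze. A good arm can be displaced by a slightly worse one, which can be displaced in turn, so small errors might accumulate. A bound on the probability of returning exactly the best subset does not control this effect, because it becomes vacuous when several arms are nearly tied.

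Levin and Leu proposed a bound that would control it. For Bernoulli arms with odds $o_i$, and any family $\mathcal A$ of $b$-subsets that is closed under improvement, the returned set $\hat S$ should satisfy

$$
\mathbb P(\hat S\in\mathcal A)\ \ge\ \frac{\sum_{S\in\mathcal A}\prod_{i\in S}o_i^{\,r}}{\sum_{|S|=b}\prod_{i\in S}o_i^{\,r}}. \tag{1}
$$

They established bounds of this form for the nonadaptive procedure, which samples every arm until the end, and conjectured them for the procedures that remove arms [Leu and Levin, 2008b; Levin and Leu, 2016, 2021]. We prove (1) for all of these procedures and all such $\mathcal A$.

**Contributions.**

1. We show that the output of any fixed-lead race stochastically dominates the softmax distribution (Theorem 6.2). This settles the lattice-event conjecture and extends it to other feedback models and to informative priors.
2. We derive gap-free guarantees for $\epsilon$-good selection and simple regret (Corollary 6.3).
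3. We prove the underlying correlation inequality for three arbitrary monotone set functions (Theorem 6.4).

## 2 Related Work

Three lines of work are relevant: (i) fixed-lead selection, (ii) top-$b$ identification in bandits, and (iii) Bayesian analyses of elimination.

### 2.1 Fixed-Lead Subset Selection

Sequential selection by likelihood ratios over permutations goes back to Bechhofer et al. [1968]. Levin and Robbins [1981] introduced the fixed-lead elimination rule for $b=1$. Leu and Levin [1999a,b] proved its lower bounds for correct selection and expected reward.

For general $b$, Leu and Levin [2008a] proved the correct-selection bound for the nonadaptive rule and conjectured it for the adaptive rules. Acceptable subsets and lattice events were studied in [Leu and Levin, 2008b; Levin and Leu, 2016].

The closest work is that of Levin and Leu [2013, 2021], who reduce the adaptive case to "key inequalities" for sums over permutations. To our knowledge, published proofs of these inequalities cover only special cases. Our reduction to a single removal follows their approach. The new part is the proof of the resulting inequality for all sizes and all monotone criteria.

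### 2.2 Top-$b$ Identification in Bandits

Confidence-based algorithms have PAC guarantees and nearly optimal sample complexity [Kalyanakrishnan et al., 2012; Kaufmann and Kalyanakrishnan, 2013; Chen et al., 2017]. Their analyses control an error event chosen in advance. We bound the whole distribution of the output, for a rule whose only parameter is $r$.

### 2.3 Priors in Elimination Algorithms

Frazier [2014] uses a symmetric prior to obtain frequentist guarantees for selecting one arm under an indifference-zone assumption. Atsidakou et al. [2022] study elimination under Gaussian priors with arm-specific means. We use priors in both ways: as a proof device and as a model of side information.

## 3 Background

**Increasing Functions.** We identify ranks with integers, rank 1 being the best. We write $S+i$ and $S-i$ for adding and removing an element. A function $h$ on sets of a fixed size is *increasing* if

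$$h(T+i)\ge h(T+j)\qquad\text{whenever } i<j \text{ and } i,j\notin T.$$

A *lattice event* is a family of sets whose indicator is increasing. Examples are "all selected arms are among the best $m$" and "at least $t$ of the best $m$ are selected", together with unions and intersections of such events.

**Softmax over Subsets.** Given weights $w_1\ge\dots\ge w_K>0$, let $w_S=\prod_{i\in S}w_i$. The softmax, or conditional Poisson, distribution on $b$-subsets is $\mu(S)\propto w_S$.

**Stochastic Dominance.** Write $S\succeq S'$ if, for every $p$, the $p$-th best rank in $S$ is at least as good as the $p$-th best rank in $S'$. By Strassen [1965], if $\mathbb E h(S)\ge\mathbb E h(S')$ for all increasing $h$, then $S$ and $S'$ can be coupled so that $S\succeq S'$ almost surely.

## 4 Problem Setting

**Bandit Model.** Each arm $a\in[K]$ has an unknown parameter $\theta_a$, and larger is better. The goal is to select $b$ arms, where $1\le b<K$. Querying a set $A$ returns a vector $y\in\mathbb R^A$, independent of the past given $\theta$ and $A$, with density

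$$\exp\big(\langle\theta_A,y\rangle-\psi_{|A|}(\theta_A)\big) \tag{2}$$

with respect to a permutation-invariant measure on $\mathbb R^{|A|}$. The normalizer $\psi_{|A|}$ is therefore a symmetric function. This covers three standard models.

- *Independent rewards* from a regular one-parameter exponential family. Here $\theta_a$ is the natural parameter, which is the log-odds for Bernoulli arms.
- *Multinomial-logit choices.* Here $y$ indicates one winner, drawn from $A$ with probability proportional to $e^{\theta_a}$.
- *Bradley–Terry duels.* Here $y_a$ counts the wins of $a$ in a round robin on $A$, in which $a$ beats $a'$ with probability $e^{\theta_a}/(e^{\theta_a}+e^{\theta_{a'}})$.

**Ranks and Priors.** Let $\vartheta_1\ge\dots\ge\vartheta_K$ be the sorted parameters. Let $\sigma$ be a bijection from arms to ranks with $\theta_a=\vartheta_{\sigma(a)}$. Prior knowledge is encoded by head starts $s\in\mathbb R^K$, through

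$$\Pi_s(\sigma)\propto\exp\Big(\sum_a s_a\vartheta_{\sigma(a)}\Big). \tag{3}$$

For example, suppose rewards are $\mathcal N(m_a,\tau^2)$, with independent priors $m_a\sim\mathcal N(\nu_a,\tau_0^2)$. Then $\theta_a=m_a/\tau^2$, and the prior density is $\exp(\sum_a\nu_am_a/\tau_0^2)$ times a symmetric function. Given the sorted means, $\sigma$ therefore has law (3) with $s_a=\nu_a\tau^2/\tau_0^2$.

**Objective.** We compare the selected ranks $\sigma(\hat S)$ with the softmax distribution $\mu$ for the weights $w_i=e^{r\vartheta_i}$. Sampling from $\mu$ directly would require knowing the parameters.

## 5 Fixed-Lead Racing

> **Algorithm 1: Race with lead $r>0$**
>
> 1. Set the active set $A=[K]$, the recruited set $R=\emptyset$, the number of open slots $q=b$, and the scores $x=s$.
> 2. While $0<q<|A|$, take one of the following actions.
>    - **Query** $A$ and add $y_a$ to $x_a$ for every $a\in A$.
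>    - **Eliminate** a lowest-scoring $a\in A$, provided at least $q$ active arms have score at least $x_a+r$. Remove $a$ from $A$.
>    - **Recruit** a highest-scoring $a\in A$, provided at least $|A|-q$ active arms have score at most $x_a-r$. Move $a$ from $A$ to $R$ and decrease $q$ by one.
> 3. Return $\hat S=R$ if $q=0$, and $\hat S=R\cup A$ otherwise.

Any rule based on the observations and on independent randomness may choose among the permitted actions. We call a rule *symmetric* if relabeling the arms relabels the law of its output accordingly.

**The LRL Family.** The four LRL procedures are symmetric rules with $s=0$. The nonadaptive procedure waits until it can eliminate $K-b$ arms. The three adaptive procedures eliminate whenever possible, recruit whenever possible, or do both.

Simultaneous removals can be carried out one at a time without changing the output. First eliminate from the bottom, which leaves the $q$-th highest score unchanged. If the race has not ended, the arm with the $(q+1)$-st highest score is still active, so each recruitment from the top remains permitted.

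## 6 Theoretical Guarantees

We first state the dominance theorem and its consequences, and then the inequality behind them. All proofs are in Appendices B and C.

**Assumption 6.1 (Termination).** The race ends almost surely.

This holds for the four LRL rules in the three models above. While $A$ is fixed, each score difference is a random walk with nondegenerate steps of finite variance. By the central limit theorem, the probability that some pair is within $r$ after $t$ more queries tends to zero. When no pair is within $r$, each of the four rules removes an arm.

**Theorem 6.2 (Racing Dominates Softmax).** *Consider Algorithm 1 under model (2) and Assumption 6.1. Fix any $\vartheta_1\ge\dots\ge\vartheta_K$, and suppose that either*

*(i) $s=0$, the rule is symmetric, and $\sigma$ is arbitrary and fixed; or*

*(ii) $s$ and the rule are arbitrary, and $\sigma\sim\Pi_s$.*

*Then every increasing function $h$ on $b$-subsets satisfies*

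$$\mathbb E\,h\big(\sigma(\hat S)\big)\ \ge\ \mathbb E_{S\sim\mu}\,h(S).$$

*Consequently, $\sigma(\hat S)$ can be coupled with $S\sim\mu$ so that $\sigma(\hat S)\succeq S$ almost surely.*

Case (i), with Bernoulli arms and $h=\mathbf 1_{\mathcal A}$, is the conjectured bound (1).

Call a set of arms *$\epsilon$-good* if $\theta_u-\theta_v<\epsilon$ for every unselected $u$ and every selected $v$.

**Corollary 6.3 (Good Selection and Simple Regret).** *In either case of Theorem 6.2, for every $\epsilon>0$,*

$$\mathbb P(\hat S\text{ is }\epsilon\text{-good})\ \ge\ \Bigg[\sum_{t\ge0}\binom bt\binom{K-b}te^{-tr\epsilon}\Bigg]^{-1}\ \ge\ 1-b(K-b)e^{-r\epsilon}. \tag{4}$$

*Moreover,*

$$\mathbb E\Big[\sum_{i\le b}\vartheta_i-\sum_{a\in\hat S}\theta_a\Big]\le\frac1r\ln\binom Kb .$$

The proof of Theorem 6.2 tracks the expected value of filling the open slots with a softmax sample from the active arms. The next result shows that a permitted removal cannot lower this value on average.

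**Theorem 6.4 (Removal Inequality).** *Let $1\le q<n$ and $w_1\ge\dots\ge w_n>0$, and let $\mu$ be the softmax distribution on $q$-subsets of $[n]$. Let $f\ge0$ and $h$ be increasing on $q$-subsets, and let $g\ge0$ be increasing on $(n-q-1)$-subsets. Define*

$$a_j=\sum_{S\not\ni j}w_S\,f(S)\,g\big([n]\setminus(S+j)\big).$$

*Then*

$$\sum_{j=1}^n a_j\Big(\mathbb E_\mu[h(S)\mid j\notin S]-\mathbb E_\mu h(S)\Big)\ \ge\ 0. \tag{5}$$

The difficulty is that $\mathbb E_\mu[h\mid j\notin S]$ need not be monotone in $j$. For $n=3$, $q=1$ and $h=\mathbf 1\{S=\{1\}\}$, its values are $0$, $w_1/(w_1+w_3)$ and $w_1/(w_1+w_2)$. So it is not enough to show that the race tends to eliminate worse arms.

## 7 Comparison of Correct-Selection and Lattice-Event Bounds

### 7.1 From One Event to the Whole Distribution

The correct-selection bound is the single case $\mathcal A=\{[b]\}$ of (1). Suppose that $K=20$ and $b=5$, that ten arms tie for best, and that the other ten are $\epsilon$ worse, with $e^{-r\epsilon}=10^{-3}$. The correct-selection formula is then below $1/252$. Theorem 6.2 shows that all five selected arms are optimal with probability above $0.99$.

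The middle expression in (4) equals $\mu([b])$ when $b$ equal arms exceed all others by exactly $\epsilon$. This is the quantity used to calibrate $r$ under an indifference-zone assumption. Corollary 6.3 shows that the same $r$ gives an $\epsilon$-good set with the same confidence in every configuration.

### 7.2 Sharpness

Let $s_a=r$ for $b$ of the arms and $s_a=0$ for the rest, and eliminate the latter immediately. By (3), $\sigma(\hat S)$ then has law exactly $\mu$. Case (ii) of Theorem 6.2 therefore cannot be improved for any $K,b,r,\vartheta$ or $h$. In case (i), equality holds for two Bernoulli arms and integer $r$, by the gambler's ruin formula.

## 8 Conclusion

A fixed-lead race is at least as good as softmax selection at inverse temperature $r$ under every monotone criterion. This proves the lattice-event conjecture. It also reduces guarantees for an adaptive procedure to calculations with one explicit distribution.

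**Limitations.** Our results concern the quality of the output, and we do not claim that a constant lead has optimal sample complexity. The proof needs the symmetry in (2), which excludes Gaussian arms with unequal variances. With unequal head starts, the guarantee is averaged over (3) and need not hold for an adversarial prior.

---

## Appendix A: List of Symbols

The following notation is used in Appendix C. The letters $S$, $T$ and $U$, with or without primes, denote subsets of $[n]$ of sizes $q$, $q-1$ and $q-2$. A superscript lists excluded indices, so $\sum^I_T$ runs over the sets $T$ disjoint from $I$. Empty sums are zero. In particular, all sums over $U$ vanish when $q=1$.

| Symbol | Definition |
|---|---|
| $e_t^I$ | Sum of $w_P$ over the $t$-subsets $P$ of $[n]\setminus I$ |
| $Z,\ Z_j$ | $e_q^{\emptyset}$ and $e_q^{j}$, both positive |
| $d(P,P')$ | Cardinality of $P\setminus P'$ |
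| $\Gamma^I(P)$ | $\sum^I_{P'}w_{P'}/(1+d(P,P'))$, over $P'$ of the same size as $P$ |
| $\Psi^I(U)$ | $\sum^I_{U'}w_{U'}\Gamma^I(U')\big/\big[(1+d(U,U'))(2+d(U,U'))\big]$ |
| $\nabla_{ij}(T)$ | $h(T+i)-h(T+j)$ |
| $G_{ij}$ | $\sum^{ij}_T w_T\,\Gamma^{ij}(T)\,\nabla_{ij}(T)$ |
| $H_{ij}$ | $w_iw_jG_{ij}/(Z_iZ_j)$, nonnegative for $i<j$ |

## Appendix B: Guarantees for the Race

### B.1 Proof of Theorem 6.2

We assume Theorem 6.4, which is proved in Appendix C. In case (i), symmetry makes the law of $\sigma(\hat S)$ the same for every $\sigma$. We may therefore draw $\sigma$ from the uniform law $\Pi_0$, so it suffices to treat case (ii).

**The Posterior.** For the analysis only, reveal the rank of each arm just after its removal. At the moment the rule decides on a removal, condition on its random seed, all observations so far, and the previously revealed ranks.

These data determine $\sigma(A')$ for the current active set and every earlier active set $A'$. Because $\psi$ is symmetric, all normalizers in (2) are constant over the remaining possibilities for $\sigma$. The rule's actions are functions of the seed and the observations, so they contribute no further factor. By Bayes' rule, the restriction of $\sigma$ to $A$ is a bijection onto the known set $\sigma(A)$, with probability proportional to

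$$\exp\Big(\sum_{u\in A}x_u\vartheta_{\sigma(u)}\Big). \tag{6}$$

**The Potential.** After $t$ removals, let $V_t=\mathbb E\,h(\sigma(R)\cup S)$, where the expectation is over a softmax $q$-subset $S$ of $\sigma(A)$. Keep $V_t$ constant once the race ends. Then $V_0=\mathbb E_\mu h$ and $V_K=h(\sigma(\hat S))$. We show that $\mathbb EV_{t+1}\ge\mathbb EV_t$.

Relabel $\sigma(A)$ as $[n]$, preserving the order. The function $h'(S)=h(\sigma(R)\cup S)$ is increasing.

**Elimination.** Let $a$ be the eliminated arm and put $z_u=(x_u-x_a)/r\ge0$. Split $A-a$ into a set $A_1$ of $q$ arms with $z_u\ge1$ and the remainder $A_2$. Summing over bijections $\pi$, define

$$f(S)=\sum_{\pi:A_1\to S}\ \prod_{u\in A_1}w_{\pi(u)}^{z_u-1},\qquad g(M)=\sum_{\pi:A_2\to M}\ \prod_{u\in A_2}w_{\pi(u)}^{z_u}.$$

All exponents are nonnegative, so $f$ and $g$ are increasing.

Subtracting $x_a$ from all scores changes (6) only by a constant factor. Hence the conditional probability of $\sigma(a)=j$ is proportional to the quantity $a_j$ of Theorem 6.4. On this event, $V_{t+1}=\mathbb E[h'(S)\mid j\notin S]$. By (5), the conditional mean of $V_{t+1}$ is at least $V_t$.

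**Recruitment.** The complement of a softmax $q$-subset is a softmax $(n-q)$-subset for the weights $1/w_i$. After reversing the order of the ranks, $P\mapsto h'([n]\setminus P)$ is increasing. Negating both $x$ and $\vartheta$ leaves (6) unchanged. It also turns a permitted recruitment into a permitted elimination with $n-q$ open slots. The elimination case therefore applies.

Thus $\mathbb EV_K\ge V_0$. The coupling follows from Strassen's theorem. ∎

### B.2 Proof of Corollary 6.3

**Good Selection.** An improving swap neither lowers the worst selected parameter nor raises the best unselected one. So being $\epsilon$-good is a lattice event, and it suffices to bound its probability under $\mu$.

Given $S$, list its elements $v_1,v_2,\dots$ from worst to best. List its complement $u_1,u_2,\dots$ from best to worst. The differences $\vartheta_{u_p}-\vartheta_{v_p}$ are nonincreasing in $p$. Let $t$ be the number of them that are at least $\epsilon$, and swap the first $t$ pairs to obtain $S'$.

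In $S'$, an unselected rank can have a larger parameter than a selected one only if they are $u_p$ and $v_{p'}$ with $p,p'>t$. Their difference is then below $\epsilon$. So $S'$ is $\epsilon$-good, and $w_S\le e^{-tr\epsilon}w_{S'}$.

Each $S'$ arises from at most $\binom bt\binom{K-b}t$ sets $S$ with a given $t$. Summing over $S$ gives the first inequality in (4). The bracket in (4) is at most $\exp(b(K-b)e^{-r\epsilon})$, which gives the second.

**Simple Regret.** Take $h(S)=\sum_{i\in S}\vartheta_i$. Writing $\operatorname{Ent}$ for Shannon entropy,

$$r\,\mathbb E_\mu h=\ln\sum_Sw_S-\operatorname{Ent}(\mu)\ \ge\ r\sum_{i\le b}\vartheta_i-\ln\binom Kb .$$

Theorem 6.2 completes the proof. ∎

## Appendix C: Proof of the Removal Inequality

The left side of (5) is linear in each of $f,g,h$, and it does not change when a constant is added to $h$. By decomposing into level sets, **we may assume that $f,g,h$ are increasing and $\{0,1\}$-valued.**

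We bound (5) from below by a sum of terms indexed by triples of ranks (C.2). Only one pattern of values of $f$ and $g$ can make a term negative (C.3 and C.4). We then offset each negative part against the surplus of neighboring triples (C.5).

For $i<j$ we have $Z_i=w_je^{ij}_{q-1}+e^{ij}_q$ and $Z_j=w_ie^{ij}_{q-1}+e^{ij}_q$. Therefore

$$Z_i\le Z_j\qquad\text{and}\qquad w_iZ_i\ge w_jZ_j. \tag{7}$$

### C.1 An Exchange Identity

The first lemma expresses a known monotone coupling of conditional Poisson samples of consecutive sizes; see Broman et al. [2012].

**Lemma C.1.** *For every $t$-set $P$ disjoint from $I$,*

$$\sum_{v\notin I\cup P}w_v\Gamma^{I+v}(P)=e^I_{t+1}. \tag{8}$$

*For all functions $\alpha$ on $t$-sets $P$ and $\beta$ on $(t+1)$-sets $N$,*

$$e^I_{t+1}\sum\nolimits^I_Pw_P\alpha(P)-e^I_t\sum\nolimits^I_Nw_N\beta(N)=\sum\nolimits^I_P\sum_{v\notin I\cup P}w_Pw_v\Gamma^{I+v}(P)\big[\alpha(P)-\beta(P+v)\big]. \tag{9}$$

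*Proof.* Expand the left side of (8). A set $N=P'+v$ occurs once for each $v\in N\setminus P$, each time with weight $w_N/|N\setminus P|$. This gives (8).

Similarly, $\sum_{v\in N}\Gamma^{I+v}(N-v)=e^I_t$, because each $t$-set $P'$ occurs once for each $v\in N\setminus P'$, with weight $w_{P'}/|N\setminus P'|$. These two identities match the coefficients of $\alpha(P)$ and $\beta(N)$ in (9). ∎

**Lemma C.2.** *For $U$ disjoint from $I$,*

$$\sum_{v\notin I\cup U}2w_v\Psi^{I+v}(U)\le e^I_{q-1}\Gamma^I(U).$$

*Proof.* Exchange the sums over $v$ and $U'$. By (8), the sum of $w_v\Gamma^{I+v}(U')$ over the admissible $v$ is at most $e^I_{q-1}$. Finally, $2/(2+d(U,U'))\le1$. ∎

**Lemma C.3.** *Let $l\ne v$ lie in $J$, and suppose $e^J_{q-2}>0$. Let $T$ be disjoint from $J-l$. Put $\tilde T=T$ if $l\notin T$, and $\tilde T=T-l+v$ otherwise. Then*

$$\frac{\Gamma^{J-l}(T)}{e^{J-l}_{q-1}}\le2\,\frac{\Gamma^{J-v}(\tilde T)}{e^{J-v}_{q-1}}.$$

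*Proof.* Let $\alpha(U')=1/(1+d(T\setminus\{l\},U'))$ and $\beta(T')=1/(1+d(T,T'))$. Put $F_1=\sum^J_{U'}w_{U'}\alpha(U')$ and $F_0=\sum^J_{T'}w_{T'}\beta(T')$. The two ratios in the statement are the values of

$$\frac{F_0+zF_1}{e^J_{q-1}+ze^J_{q-2}}$$

at $z=w_l$ and $z=w_v$. If $e^J_{q-1}=0$, they are equal.

Otherwise both ratios are weighted averages of $F_0/e^J_{q-1}$ and $F_1/e^J_{q-2}$. For $u\notin J\cup U'$, the denominators of $\alpha(U')$ and $\beta(U'+u)$ are positive integers that differ by at most one. Applying (9) to $(\alpha,2\beta)$ and to $(2\alpha,\beta)$ shows that the two averaged quantities are within a factor of two of each other. ∎

### C.2 Reduction to Triples

**From Single Ranks to Pairs.** Use $Z=Z_j+w_je^j_{q-1}$, and apply (9) with $I=\{j\}$, $\alpha(T)=h(T+j)$ and $\beta=h$. This gives

$$\mathbb E_\mu[h\mid j\notin S]-\mathbb E_\mu h=\frac{w_j}{ZZ_j}\Big(e^j_{q-1}\sum\nolimits^j_Sw_Sh(S)-Z_j\sum\nolimits^j_Tw_Th(T+j)\Big)=\frac1{ZZ_j}\sum_{i\ne j}w_iw_jG_{ij}.$$

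Since $G_{ji}=-G_{ij}$, the left side of (5) multiplied by $Z$ equals

$$\Phi=\sum_{i<j}H_{ij}\,(a_jZ_i-a_iZ_j).$$

**From Pairs to Triples.** Let $\varphi(S,j)=f(S)\,g([n]\setminus(S+j))$. For fixed $i<j$, put

$$X_j=\sum\nolimits^{ij}_Tw_T\varphi(T+i,j),\qquad Y_j=\sum\nolimits^{ij}_Sw_S\varphi(S,j),$$

and define $X_i,Y_i$ by exchanging $i$ and $j$. Then $a_j=w_iX_j+Y_j$ and $a_i=w_jX_i+Y_i$, so

$$
\begin{aligned}
a_jZ_i-a_iZ_j={}&w_iw_je^{ij}_{q-1}(X_j-X_i)+e^{ij}_q(Y_j-Y_i)\\
&+w_i\big(e^{ij}_qX_j-e^{ij}_{q-1}Y_i\big)-w_j\big(e^{ij}_qX_i-e^{ij}_{q-1}Y_j\big).
\end{aligned}
$$

Monotonicity of $f$ gives $X_j\ge X_i$, and monotonicity of $g$ gives $Y_j\ge Y_i$. We drop the first two terms and apply (9) to the other two.

For $T$ disjoint from $\{i,j,k\}$, let $M=[n]\setminus(T\cup\{i,j,k\})$. For $u\in\{i,j,k\}$, write $f_u=f(T+u)$ and $g_u=g(M+u)$. We obtain

$$a_jZ_i-a_iZ_j\ge\sum_{k\ne i,j}\sum\nolimits^{ijk}_Tw_T\Gamma^{ijk}(T)\,w_k\big[w_i(f_ig_k-f_kg_j)+w_j(f_kg_i-f_jg_k)\big].$$

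Collecting the three pairs within each triple yields

$$\Phi\ge\sum_{i<j<k}\sum\nolimits^{ijk}_Tw_T\,\Gamma^{ijk}(T)\,Q_{ijk}(T), \tag{10}$$

where

$$
\begin{aligned}
Q_{ijk}(T)={}&H_{ij}w_k\big[w_i(f_ig_k-f_kg_j)+w_j(f_kg_i-f_jg_k)\big]\\
&+H_{ik}w_j\big[w_i(f_ig_j-f_jg_k)+w_k(f_jg_i-f_kg_j)\big]\\
&+H_{jk}w_i\big[w_j(f_jg_i-f_ig_k)+w_k(f_ig_j-f_kg_i)\big].
\end{aligned}
$$

### C.3 Comparing the Coefficients of a Triple

Fix $i<j<k$. In this subsection, all sets $T,T',U,U'$ avoid $\{i,j,k\}$. Write $E_t=e^{ijk}_t$ and $\eta=1-w_k/w_j$. For given $T$ and $U$, put

$$L=\sum_{U'}\frac{w_{U'}}{1+d(T,U')},\qquad\Gamma_1=\Gamma^{ijk}(U),\qquad\Gamma_0=\sum_{T'}\frac{w_{T'}}{2+d(U,T')}.$$

Splitting according to whether the summation set contains $j$ gives

$$\Gamma^{ik}(T)=\Gamma^{ijk}(T)+w_jL,\qquad\Gamma^{ik}(U+j)=\Gamma_0+w_j\Gamma_1. \tag{11}$$

The same identities hold with $i,j,k$ permuted.

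**Lemma C.4.** *For every $U$,*

$$\Gamma^{ik}(U+j)/Z_i\ \ge\ \eta\,\Gamma^{jk}(U+i)/Z_j. \tag{12}$$

*Moreover, $H_{ik}\ge\eta H_{jk}$.*

*Proof.* We first show that $\Gamma_0E_{q-1}\ge\Gamma_1E_q$. Let $\alpha_t$ and $\beta_t$ be the elementary symmetric polynomials of degree $t$ in the weights of $[n]\setminus(U\cup\{i,j,k\})$ and of $U$, respectively. Put $\alpha'_0=0$, and $\alpha'_t=\alpha_{t-1}/t$ for $t\ge1$. Then

$$\Gamma_0=\sum_t\alpha'_t\beta_{q-t},\qquad\Gamma_1=\sum_t\alpha'_t\beta_{q-1-t},\qquad E_p=\sum_t\alpha_t\beta_{p-t}.$$

Hence

$$\Gamma_0E_{q-1}-\Gamma_1E_q=\sum_{0\le u<t}(\alpha'_t\alpha_u-\alpha'_u\alpha_t)(\beta_{q-t}\beta_{q-1-u}-\beta_{q-1-t}\beta_{q-u}).$$

By Newton's inequalities [Hardy et al., 1952], the sequences $(t!\,\alpha_t)$ and $(\beta_t)$ are log-concave, and they have no internal zeros. Any such sequence $\gamma$ satisfies $\gamma_u\gamma_{t-1}\ge\gamma_{u-1}\gamma_t$ for $u<t$. Both factors in each summand are therefore nonnegative.

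Next write $Z_i=z_0+w_jz_1$ and $Z_j=z_0+w_iz_1$, where $z_0=E_q+w_kE_{q-1}$ and $z_1=E_{q-1}+w_kE_{q-2}$. Then

$$
\begin{aligned}
(\Gamma_0+w_j\Gamma_1)Z_j-(\Gamma_0+w_i\Gamma_1)Z_i&=(w_i-w_j)(\Gamma_0z_1-\Gamma_1z_0)\\
&\ge-w_iw_k\Gamma_1E_{q-1}\\
&\ge-\tfrac{w_k}{w_j}(\Gamma_0+w_i\Gamma_1)Z_i ,
\end{aligned}
$$

where the last step uses $Z_i\ge w_jE_{q-1}$. This is (12).

Finally, compare $H_{ik}$ with $\eta H_{jk}$ term by term. For $T$ avoiding the triple, we have $\nabla_{ik}(T)\ge\nabla_{jk}(T)$ and $Z_i\le Z_j$, and (11) gives $w_i\Gamma^{ik}(T)\ge w_j\Gamma^{jk}(T)$. Match each remaining term $U+i$ of $H_{jk}$ with the term $U+j$ of $H_{ik}$. For these, use (12) and $\nabla_{ik}(U+j)\ge\nabla_{jk}(U+i)$. ∎

We classify $U$ by the vector $\big(h(U+i+j),\,h(U+i+k),\,h(U+j+k)\big)$. It has *type I* for the triple if this vector is $(1,0,0)$, and *type II* if it is $(1,1,0)$. These are exactly the cases in which $\nabla_{ik}(U+j)=1$. Define

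$$B(U)=w_U\Gamma^{ijk}(U)\,\frac{w_i^2w_j^3w_k\,\eta}{Z_iZ_k},\qquad B'(U)=w_U\Gamma^{ijk}(U)\,\frac{w_i^3w_j^2w_k\,\eta}{Z_jZ_k}. \tag{13}$$

By (7), $B(U)\le B'(U)$.

Call a pair $(U,l)$, with $l\notin U\cup\{i,j,k\}$, *exceptional* if $\nabla_{ij}(U+l)=1$ and $\nabla_{ik}(U+j)=0$. Put

$$\Delta_{ijk}=\frac{w_i^2w_jw_k(w_j-w_k)}{Z_iZ_k\,e^{ij}_{q-1}}\sum_{(U,l)\text{ exceptional}}w_Uw_l^2\,\Psi^{ijkl}(U). \tag{14}$$

**Lemma C.5.** *Let $D=w_iw_jH_{ik}-w_k(w_i-w_j)H_{ij}$. With sums taken over the sets $U$ of the indicated types,*

$$w_i(w_j-w_k)H_{jk}\ge\sum_{\rm I}B',\qquad w_iw_jH_{ik}\ge\sum_{\rm I,II}B',\qquad D\ge\sum_{\rm I,II}B-\Delta_{ijk}.$$

*Proof.* For the first bound, keep only the terms $U+i$ of $H_{jk}$ and use $\Gamma^{jk}(U+i)\ge w_i\Gamma_1$. For the second, keep only the terms $U+j$ of $H_{ik}$, apply (12), and use the same estimate. The third bound takes four steps.

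*Step 1: A common denominator.* Put $\xi=e^{ik}_{q-1}/e^{ij}_{q-1}$. Expanding in the $E_t$ gives

$$Z_ke^{ij}_{q-1}-Z_je^{ik}_{q-1}=(w_j-w_k)(E_{q-1}^2-E_qE_{q-2})\le w_jE_{q-1}^2\le\tfrac{w_j}{w_i}Z_ke^{ij}_{q-1}.$$

So $(1-w_j/w_i)Z_k/Z_j\le\xi$, and therefore

$$D\ge\frac{w_i^2w_jw_k}{Z_iZ_k}\,(G_{ik}-\xi G_{ij}). \tag{15}$$

*Step 2: Terms that avoid the triple.* By (11),

$$\Gamma^{ik}(T)-\xi\Gamma^{ij}(T)=\frac{w_j-w_k}{e^{ij}_{q-1}}\big(E_{q-1}L-E_{q-2}\Gamma^{ijk}(T)\big)=-\frac{w_j-w_k}{e^{ij}_{q-1}}\sum_{l\in T}w_l\Psi^{ijkl}(T-l).$$

The second equality is (9), with both functions equal to $1/(1+d(T,\cdot))$. Adding $l$ to $U'$ changes this function only if $l\in T$. In that case it raises the value by $1/[(1+d)(2+d)]$, where $d=d(T-l,U')$.

Since $\nabla_{ik}(T)\ge\nabla_{ij}(T)$, these terms contribute to $G_{ik}-\xi G_{ij}$ at least

$$-\frac{w_j-w_k}{e^{ij}_{q-1}}\sum_Uw_U\sum_{l\notin U\cup\{i,j,k\}}w_l^2\,\Psi^{ijkl}(U)\,\nabla_{ij}(U+l). \tag{16}$$

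*Step 3: The remaining terms.* Match the term $U+j$ of $G_{ik}$ with the term $U+k$ of $G_{ij}$. We have $\nabla_{ij}(U+k)\le\nabla_{ik}(U+j)$. Also,

$$w_j-\xi w_k=(w_j-w_k)E_{q-1}/e^{ij}_{q-1}\ge0,$$

and hence $w_j^2-\xi w_k^2\ge w_j(w_j-w_k)$. By (11), the matched terms contribute at least

$$(w_j-w_k)\sum_Uw_U\nabla_{ik}(U+j)\Big[w_j\Gamma_1+\frac{E_{q-1}\Gamma_0}{e^{ij}_{q-1}}\Big]. \tag{17}$$

*Step 4: Cancellation.* We have $w_l\Gamma^{ijkl}(U')\le E_{q-1}$. Each $T'$ can be written as $U'+l$ with $l\notin U$ in exactly $1+d(U,T')$ ways, and then $d(U,U')=d(U,T')$. Therefore

$$\sum_{l\notin U\cup\{i,j,k\}}w_l^2\Psi^{ijkl}(U)\le E_{q-1}\Gamma_0 .$$

For each $U$ with $\nabla_{ik}(U+j)=1$, the $\Gamma_0$ part of (17) thus covers the whole contribution of $U$ to (16). Only the exceptional pairs remain in (16). Substituting into (15) proves the third bound. ∎

### C.4 A Lower Bound for Each Triple

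For a triple $i<j<k$ and a set $T$, define the indicators

$$c=f_i(g_j-g_k),\qquad c'=f_j(g_i-g_k),\qquad c''=f_k(g_j-g_k).$$

Define the *credit* of $U$ by

$$
C_{ijk}(T,U)=\begin{cases}B'(U)\max(c,c')+B(U)\min(c,c')&\text{if $U$ has type I},\\ B(U)\,c&\text{if $U$ has type II},\\ 0&\text{otherwise.}\end{cases}
$$

**Lemma C.6.** $\ Q_{ijk}(T)\ge\sum_UC_{ijk}(T,U)-c''\Delta_{ijk}$.

*Proof.* The binary vectors $(f_i,f_j,f_k)$ and $(g_i,g_j,g_k)$ are nonincreasing, so each is determined by its number of ones. Substitution gives the following table.

| Ones in $f,g$ | $Q_{ijk}(T)$ | $(c,c',c'')$ |
|---|---|---|
| $1,2$ | $w_iw_jH_{ik}+w_iw_kH_{jk}$ | $(1,0,0)$ |
| $2,1$ | $w_jw_kH_{ik}+w_iw_jH_{jk}$ | $(0,1,0)$ |
| $2,2$ | sum of the two rows above | $(1,1,0)$ |
| $3,1$ | $w_jw_k(H_{ij}+H_{ik})+w_i(w_j-w_k)H_{jk}$ | $(0,1,0)$ |
| $3,2$ | $D+w_iw_jH_{jk}$ | $(1,1,1)$ |
| $1,3$ | $w_iw_j(H_{ik}-\eta H_{jk})+w_iw_kH_{ij}$ | $(0,0,0)$ |
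| $2,3$ | $w_k[(w_i-w_j)H_{ij}+w_jH_{ik}+w_iH_{jk}]$ | $(0,0,0)$ |
| all others | $0$ | $(0,0,0)$ |

In the first five rows, the claim follows from Lemma C.5 and $B\le B'$. The sixth row is nonnegative by Lemma C.4. The last two rows are nonnegative as written. ∎

### C.5 Paying for the Exceptional Pairs

Insert Lemma C.6 into (10) and expand (14). The positive terms are

$$w_T\,\Gamma^I(T)\,C_I(T,U),$$

one for each *account* $(I,T,U)$, where $I$ is a triple.

The negative terms, which we call *debts*, are indexed by a triple $i<j<k$, an exceptional pair $(U,l)$, and a set $T$ with $c''=1$. Such a debt has size

$$w_T\Gamma^{ijk}(T)\,w_U\Psi^{ijkl}(U)\,\frac{w_i^2w_jw_k(w_j-w_k)w_l^2}{Z_iZ_k\,e^{ij}_{q-1}}.$$

With $M=[n]\setminus(T\cup\{i,j,k\})$, it satisfies

$$h(U+i+l)=1,\qquad h(U+j+l)=0,\qquad h(U+i+j)=h(U+j+k), \tag{18}$$

$$f(T+k)=1,\qquad g(M+j)=1,\qquad g(M+k)=0. \tag{19}$$

If $j<l<k$, monotonicity gives $h(U+i+j)=1$ and $h(U+j+k)=0$, contradicting (18). So either $l<j$ or $l>k$.

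**Assigning Debts to Accounts.** Put $v=j$ if $l<j$, and $v=k$ if $l>k$. Let $I=\{i,j,k,l\}-v$. Put $\tilde T=T$ if $l\notin T$, and $\tilde T=T-l+v$ otherwise. Assign the debt to the account $(I,\tilde T,U)$, with label $v$. Write $\tilde M=[n]\setminus(\tilde T\cup I)$, and define the share

$$\lambda_v=\frac{2w_v\Psi^{I+v}(U)}{e^I_{q-1}\,\Gamma^I(U)} .$$

By Lemma C.2, the shares of any one account sum to at most one over all labels.

Since $e^{ij}_{q-1}\ge e^{ijk}_{q-1}$, Lemma C.3 with $J=\{i,j,k,l\}$ bounds the debt by $\lambda_v\,w_{\tilde T}\,\Gamma^I(\tilde T)\,\kappa$, where

$$\kappa=w_U\Gamma^I(U)\,\frac{w_T}{w_{\tilde T}}\cdot\frac{w_i^2w_jw_k(w_j-w_k)w_l^2}{w_vZ_iZ_k}.$$

It therefore suffices to prove the following claim.

> For a fixed account and a fixed label, the values $\kappa$ of the assigned debts sum to at most $C_I(\tilde T,U)$.

From now on, $B,B',c,c'$ refer to the account, with the elements of $I$ in increasing order.

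**Case 1: $l<j$.** Here $v=j$ and $I=\{i,l,k\}$. By (18),

$$h(U+i+j)=h(U+j+k)\le h(U+j+l)=0.$$

Thus $h(U+i+k)=h(U+l+k)=0$, while $h(U+i+l)=1$. So $U$ has type I for $I$.

We have $w_T/w_{\tilde T}\le w_l/w_j$ and $w_j\le\min(w_i,w_l)$. Hence

$$\kappa\le w_U\Gamma^I(U)\,\frac{w_i^2w_l^3w_k}{Z_iZ_k}\Big(1-\frac{w_k}{\min(w_i,w_l)}\Big).$$

By (13), the right side is $B(U)$ if $i<l$, and $B'(U)$ if $l<i$. We now use (19) to determine the indicators.

- Suppose $v\notin\tilde T$. Then $\tilde T=T$ and $\tilde M=M-l+j$. So $f(\tilde T+i)=1$, $g(\tilde M+l)=g(M+j)=1$, and $g(\tilde M+k)\le g(M+k)=0$. This forces $c=1$ if $i<l$, and $c'=1$ if $l<i$.
- Suppose $v\in\tilde T$. Then $\tilde T+l=T+j$ and $\tilde M=M$. So $f(\tilde T+l)=1$, $g(\tilde M+i)=1$, and $g(\tilde M+k)=0$. This forces $c'=1$ if $i<l$, and $c=1$ if $l<i$.

The account and label determine the debt, up to the choice of which of the two better elements of $I$ is $i$. If only one choice gives a debt, then $\max(c,c')=1$ and $\kappa\le B'(U)$. If both do, then $c=c'=1$, and the two values sum to at most $B(U)+B'(U)$. In both situations the credit covers them.

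**Case 2: $l>k$.** Here $v=k$ and $I=\{i,j,l\}$. By (18), $h(U+i+j)\ge h(U+i+l)=1$ and $h(U+j+l)=0$. So $U$ has type II for $I$.

We have $w_T\le w_{\tilde T}$ and $w_j-w_k\le w_j-w_l$. By (7), $w_lZ_l\le w_kZ_k\le w_jZ_k$. Hence

$$\kappa\le w_U\Gamma^I(U)\,\frac{w_i^2w_j^2w_l(w_j-w_l)}{Z_iZ_l}=B(U).$$

For this account, $c=f(\tilde T+i)\big(g(\tilde M+j)-g(\tilde M+l)\big)$. By (19), it equals one in both subcases.

- Suppose $l\notin T$. Then $\tilde T=T$ and $\tilde M=M-l+k$. So $f(\tilde T+i)=1$, $g(\tilde M+j)\ge g(M+j)=1$, and $g(\tilde M+l)=g(M+k)=0$.
- Suppose $l\in T$. Then $\tilde T+i=(T+k)-l+i$ and $\tilde M=M$. So $f(\tilde T+i)=1$, $g(\tilde M+j)=1$, and $g(\tilde M+l)\le g(M+k)=0$.

The account and label determine the debt uniquely, so the credit $B(U)$ covers it.

**Conclusion.** The two cases charge accounts of different types, so no account receives debts from both. This proves the claim. Summing over labels with the shares $\lambda_v$ shows that every account covers all debts assigned to it. Hence $\Phi\ge0$, which proves Theorem 6.4. ∎
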